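# ON THE CALIBRATION GUARANTEE FOR FUTURE ENTROPY SCALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model is *entropy calibrated* when the entropy of its generations equals its log loss on real text. Future entropy scaling is a token-level adjustment that provably brings the two close together without raising the log loss. The existing proof computes the gradient of each per-step loss, converts it into a bound on hybrids of real and generated text, and chains the hybrids by induction. We give a proof that needs none of these steps. If the fitted model were miscalibrated, a small change in its global temperature would lower its log loss. Rescaling the fitted parameters imitates that change, but those parameters are already optimal. The only estimate required is a first-order Taylor expansion. We also show that the resulting bound of $2T\delta$, for $T$ tokens and estimation error $\delta$, is the best possible.

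## 1 INTRODUCTION

A language model can predict real text well and still generate text with too much or too little entropy. Braverman et al. (2020) show that fitting one global temperature removes this gap, at the price of normalizing over all possible responses. Anonymous (n.d.), which we call the source paper, instead normalizes one token at a time. Given a base model $\hat p$ and a prefix $z$, it samples the $t$-th token $v$ from

$$\pi(v\mid z)\;\propto\;\hat p(v\mid z)^{1+\alpha_t}\,e^{-\alpha_t f(zv)}, \tag{1}$$

where $f(zv)$ estimates the entropy of the text that $\pi$ would generate after $zv$. Its main theorem says that fitting $\alpha_T,\dots,\alpha_1$ by log loss calibrates $\pi$, up to the error in $f$, and does not increase the log loss. In this paper, we revisit that theorem and show the following:

**The theorem follows from perturbing the fitted model in one direction:** Multiplying every exponent $1+\alpha_t$ by $1+\lambda$, with $f$ held fixed, turns (1) into the distribution proportional to

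$$\pi(v\mid z)^{1+\lambda}\,e^{-\lambda f(zv)}. \tag{2}$$

The base model and the parameters $\alpha_t$ no longer appear. To first order in $\lambda$, and up to the error in $f$, what remains is global temperature scaling of $\pi$. The slope of the log loss under that scaling is exactly the calibration error, so optimality forces this error to be small.

**The constant is optimal:** The source paper states the calibration bound as $T\delta$ in its main text (Theorem 5.1) and as $2T\delta$ where it proves it (Theorem A.1). We prove the $2T\delta$ bound, and we give an example in which the $T\delta$ bound is false and the error approaches $2T\delta$. The same example shows that the factor $1+\alpha_t$ in the bound for inexact optimization must be read as $|1+\alpha_t|$.

## 2 RELATED WORK

**Entropy calibration.** The algorithm and theorem studied here are due to the source paper. Its proof differentiates the softmax loss and rewrites the result as a comparison between two hybrid distributions, which switch from real to generated text at adjacent positions (its Lemma A.2). An induction joins these comparisons, and a second lemma tracks the log loss across iterations of the algorithm (its Lemma A.3). Cao et al. (2025) state the guarantee, with constant $2T\delta$, for a variant that learns $f$ by regression; we do not study that learning step. Ahmed & Singh (2026) and Uffenheimer & Weinstein (2026) give efficient samplers for related lookahead adjustments. Their calibration guarantees match moments on real prefixes, whereas the theorem here concerns entire generations.

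**Global temperature scaling.** That an optimal global temperature gives entropy calibration is due to Braverman et al. (2020, Theorem 4.4). Shih et al. (2023) study the gap between global and per-token temperature. Ji et al. (2026) express this gap as a sum over continuations, and Tomihari & Sato (2026) express it through Rényi entropies. We use the same factorization and derive it below.

The closest precedent for our argument is a remark of Cao et al. (2025, Section 5.3). They observe that future entropy scaling approximates global temperature scaling to first order, and they offer this as intuition for the theorem. The obstacle to making this a proof is that the fitted $\alpha_t$ need not be small, or equal to one another. We remove the obstacle with the exact identity (2), which lets us apply the approximation at the *fitted* model, in a new parameter that tends to zero.

**Calibration from optimality.** Błasiok et al. (2023) relate calibration to the condition that post-processing cannot lower a proper loss, and Nakkiran et al. (2025) apply this principle to language models. Our proof follows the same principle, with global temperature as the post-processing.

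## 3 PRELIMINARIES

Let $V$ be a finite vocabulary. A prompt $X\sim q$ is followed by a response $Y\sim p^*(\cdot\mid X)$ in $V^T$, and $\mathbb E$ always averages over this pair. A *prefix* $z=(x,y_{\le t})$ is a prompt together with $0\le t\le T$ response tokens, and $zv$ is $z$ extended by the token $v$.

For a model $p$, the *future entropy* of a prefix is

$$H_p(z)=-\sum_w p(w\mid z)\log p(w\mid z),$$

where $w$ ranges over the completions of $z$. The log loss and the entropy calibration error are

$$\mathcal L(p)=\mathbb E[-\log p(Y\mid X)],\qquad \mathrm{EntCE}(p)=\mathcal L(p)-\mathbb E[H_p(X)].$$

We use three conventions:

(a) Logarithms are natural, and the base model $\hat p$ has finite log loss.

(b) A token with probability zero under $\hat p$ keeps probability zero after adjustment and is left out of all sums. Responses shorter than $T$ are therefore covered by deterministic padding.

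(c) A number $a$ is an *$\varepsilon$-stationary point* of a function $L$ if $L'(a)$ exists and $|L'(a)|\le\varepsilon$.

## 4 FUTURE ENTROPY SCALING

### 4.1 Theory

The procedure of the source paper takes an estimator $\hat H$ of future entropy, which may depend on the parameters of later steps.

---

**Algorithm 1** Future entropy scaling (Anonymous, n.d.)

For $t=T,\dots,1$:

1. For $a\in\mathbb R$ and prefixes $z=(x,y_{<t})$, let
$$p_{t,a}(v\mid z)\propto\hat p(v\mid z)^{1+a}\exp\{-a\hat H(zv;\alpha_{>t})\}.$$
2. Set $\alpha_t$ to a minimizer of $L_t(a)=\mathbb E[-\log p_{t,a}(Y_t\mid X,Y_{<t})]$.

Return $\alpha$ and the model $\pi$ that uses $p_{t,\alpha_t}$ at step $t$.

---

The model $\pi$ is the one written $\hat p^{\mathrm{ent}}_\alpha$ in the source paper's proof.

**Theorem 4.1** (Anonymous, n.d., Theorem A.1)**.** *Assume that $|\hat H(z;\alpha_{>t})-H_\pi(z)|\le\delta$ for all $1\le t\le T$ and all prefixes $z=(x,y_{\le t})$.*

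*(i) If every $\alpha_t$ minimizes $L_t$, then*
$$|\mathrm{EntCE}(\pi)|\le 2T\delta\qquad\text{and}\qquad\mathcal L(\pi)\le\mathcal L(\hat p).$$

*(ii) If every $\alpha_t$ is only an $\varepsilon_t$-stationary point of $L_t$, then*
$$|\mathrm{EntCE}(\pi)|\le 2T\delta+\sum_{t=1}^T|1+\alpha_t|\,\varepsilon_t.$$

The source paper assumes that $\hat H$ is accurate for all parameter values. We need this only for the returned ones.

The idea of the proof is to freeze the estimates at their final values. The total loss then splits into $T$ independent terms, so $\pi$ is the best model in a family that contains $\hat p$. This already gives the log loss claim. The family also contains the models (2), whose log loss is $\mathcal L(\pi)+\lambda\,\mathrm{EntCE}(\pi)$ up to an error of $2T\delta|\lambda|+O(\lambda^2)$. None of them beats $\pi$, which gives the calibration claim. Appendix A contains the complete proof, which relies on no cited result.

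### 4.2 Tightness

The factor 2 arises because an error in $\hat H$ affects both the weight of a token and the normalizing sum. Both effects can be nearly maximal at once.

**Proposition 4.2.** *For all integers $T,k\ge1$ and all $\delta>0$, there is an instance in which $\hat H$ has error at most $\delta$ for all prefixes and parameters, every $\alpha\in\mathbb R^T$ is a valid output of Algorithm 1, and every output satisfies*
$$\mathrm{EntCE}(\pi)=2T\delta\left(1-\frac1{1+ke^{2\delta}}\right).$$

This settles the two points on which Theorem 4.1 differs from the statement printed in the source paper's main text:

(a) **The constant.** The error in Proposition 4.2 exceeds $T\delta$ already for $k=1$, and it tends to $2T\delta$ as $k\to\infty$. The bound $T\delta$ does hold if the estimator errs in only one direction. In that case, shifting $\hat H$ by $\delta/2$ changes no model and lets us apply Theorem 4.1 with $\delta/2$.

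(b) **The absolute value.** In this instance, every real number is an $\varepsilon_t$-stationary point for any $\varepsilon_t>0$. With $1+\alpha_t$ in place of $|1+\alpha_t|$, the bound in (ii) would be negative for very negative $\alpha_t$. The two forms agree whenever all $\alpha_t\ge-1$.

## 5 CONCLUSION

Future entropy scaling calibrates for the same reason that global temperature scaling does. However far the fitted model is from the base model, rescaling its exponents imitates a small change in its global temperature. This observation and one Taylor expansion give the whole guarantee, with the optimal constant.

## REFERENCES

Kareem Ahmed and Sameer Singh. Entropy-aligned decoding of LMs for better writing and reasoning. arXiv:2601.01714, 2026.

Anonymous. On the entropy calibration of language models. Manuscript under double-blind review, n.d.

Jarosław Błasiok, Parikshit Gopalan, Lunjia Hu, and Preetum Nakkiran. When does optimizing a proper loss yield calibration? arXiv:2305.18764, 2023.

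Mark Braverman, Xinyi Chen, Sham Kakade, Karthik Narasimhan, Cyril Zhang, and Yi Zhang. Calibration, entropy rates, and memory in language models. In *International Conference on Machine Learning*, 2020. arXiv:1906.05664.

Steven Cao, Gregory Valiant, and Percy Liang. On the entropy calibration of language models. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2511.11966.

Xiaotong Ji, Rasul Tutunov, Matthieu Zimmer, and Haitham Bou Ammar. Scalable power sampling: Unlocking efficient, training-free reasoning for LLMs via distribution sharpening. arXiv:2601.21590, 2026.

Preetum Nakkiran, Arwen Bradley, Adam Goliński, Eugene Ndiaye, Michael Kirchhof, and Sinead Williamson. Trained on tokens, calibrated on concepts: The emergence of semantic calibration in LLMs. arXiv:2511.04869, 2025.

Alfréd Rényi. On measures of entropy and information. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pp. 547–561, 1961.

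Andy Shih, Dorsa Sadigh, and Stefano Ermon. Long horizon temperature scaling. In *International Conference on Machine Learning*, 2023. arXiv:2302.03686.

Akiyoshi Tomihari and Issei Sato. Power distribution bridges sampling, self-reward RL, and self-distillation. arXiv:2605.04542, 2026.

Yahel Uffenheimer and Omri Weinstein. Efficient calibration via rejection sampling. arXiv:2612.33043, 2026.

## A PROOFS

Throughout, $O(\lambda^2)$ refers to $\lambda\to0$, with constants that depend only on $|V|$ and $T$. In particular, these error terms can be averaged over prompts and responses. We use one standard fact, which says that Rényi entropy tends to Shannon entropy at order one (Rényi, 1961).

**Lemma A.1.** *Every distribution $r$ on at most $|V|^T$ points, with entropy $H(r)$, satisfies*
$$\sum_w r(w)^{1+\lambda}=e^{-\lambda H(r)+O(\lambda^2)}.$$

*Proof of Theorem 4.1.* Fix the returned $\alpha$, and write $f(zv)=\hat H(zv;\alpha_{>t})$ for $z=(x,y_{<t})$. For $a\in\mathbb R^T$, define the model
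$$p_a(v\mid z)\propto\hat p(v\mid z)^{1+a_t}e^{-a_tf(zv)}.$$
Then $p_0=\hat p$ and $p_\alpha=\pi$. Also $\mathcal L(p_a)=\sum_tL_t(a_t)$, because $\alpha_{>t}$ is already final when the algorithm defines $L_t$. In case (i), $\pi$ therefore has the least log loss among all the $p_a$. In particular, $\mathcal L(\pi)\le\mathcal L(\hat p)$.

For calibration, we compare two perturbations of $\pi$. The first, $F_\lambda$, is the model $p_a$ with $1+a_t=(1+\lambda)(1+\alpha_t)$, that is, $a_t=(1+\lambda)\alpha_t+\lambda$. The second changes the global temperature:
$$G_\lambda(y\mid x)=\frac{\pi(y\mid x)^{1+\lambda}}{\sum_{y'}\pi(y'\mid x)^{1+\lambda}}.$$
Applying Lemma A.1 to the denominator gives
$$\mathcal L(G_\lambda)=\mathcal L(\pi)+\lambda\,\mathrm{EntCE}(\pi)+O(\lambda^2). \tag{3}$$

Substituting $a_t$ in the first model, and summing over completions $w$ in the second, gives the next-token distributions
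$$
\begin{aligned}
F_\lambda(v\mid z)&\propto\pi(v\mid z)^{1+\lambda}\,e^{-\lambda f(zv)},\\
G_\lambda(v\mid z)&\propto\pi(v\mid z)^{1+\lambda}\sum_w\pi(w\mid zv)^{1+\lambda}=\pi(v\mid z)^{1+\lambda}\,e^{-\lambda H_\pi(zv)+O(\lambda^2)},
\end{aligned}
$$
where the equality is Lemma A.1 again. Since $|f-H_\pi|\le\delta$, the weights on the right agree within a factor $e^{\delta|\lambda|+O(\lambda^2)}$, and hence so do their sums over $v$. The log probabilities that the two models give to any token thus differ by at most $2\delta|\lambda|+O(\lambda^2)$. Adding over the $T$ tokens of $Y$, averaging, and using (3), we obtain
$$\big|\mathcal L(F_\lambda)-\mathcal L(\pi)-\lambda\,\mathrm{EntCE}(\pi)\big|\le2T\delta|\lambda|+O(\lambda^2). \tag{4}$$

In case (i), $\mathcal L(F_\lambda)\ge\mathcal L(\pi)$, so $-\lambda\,\mathrm{EntCE}(\pi)\le2T\delta|\lambda|+O(\lambda^2)$. Dividing by $|\lambda|$ and letting $\lambda\to0$ from each side gives $|\mathrm{EntCE}(\pi)|\le2T\delta$.

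In case (ii), we have $\mathcal L(F_\lambda)=\sum_tL_t\big(\alpha_t+\lambda(1+\alpha_t)\big)$. Dividing (4) by $|\lambda|$ and letting $\lambda\to0$ gives
$$\Big|\sum_{t=1}^T(1+\alpha_t)L_t'(\alpha_t)-\mathrm{EntCE}(\pi)\Big|\le2T\delta,$$
and the claim follows from $|L_t'(\alpha_t)|\le\varepsilon_t$. $\square$

We finish by verifying the Taylor expansion and the example.

*Proof of Lemma A.1.* Call the sum $S(\lambda)$. Then $S(0)=1$ and $S'(0)=-H(r)$. For $|\lambda|\le\frac12$,
$$0\le S''(\lambda)=\sum_wr(w)^{1+\lambda}\log^2r(w)\le3|V|^T,$$
because $\sqrt s\,\log^2s\le16/e^2<3$ on $(0,1]$. Hence $S(\lambda)=1-\lambda H(r)+O(\lambda^2)$. Since $0\le H(r)\le T\log|V|$, taking logarithms gives the claim. $\square$

*Proof of Proposition 4.2.* Take a single prompt and $V=\{0,\dots,k\}$. Put $u(0)=-\delta$ and $u(v)=\delta$ for $v\ne0$, and let $r(v)\propto e^{u(v)}$. Let $\hat p$ draw its tokens independently from $r$, let $p^*$ always output $(0,\dots,0)$, and set
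$$\hat H(x,y_{\le t};\alpha_{>t})=(T-t)H(r)+u(y_t).$$
For every $a$, we have $p_{t,a}(v\mid z)\propto e^{(1+a)u(v)-au(v)}\propto r(v)$. Each $L_t$ is therefore constant, and every $\alpha$ is a valid output with $\pi=\hat p$. The true future entropy is $(T-t)H(r)$, so the error of the estimator has magnitude exactly $\delta$. Finally,
$$\mathrm{EntCE}(\pi)=T\big(-\log r(0)-H(r)\big)=T\sum_vr(v)\big(u(v)-u(0)\big)=2T\delta\,\big(1-r(0)\big),$$
and $r(0)=1/(1+ke^{2\delta})$. $\square$
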